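# Gaussian posterior limits and the cost of posterior sampling for Gamma-type Lévy subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ equally spaced increments of a subordinator with Lévy density $\beta x^{-1}e^{-\alpha x-\theta(x)}$. The parameters $\alpha,\beta$ and the compactly supported function $\theta$ are unknown, and $\theta$ is given a histogram prior with $N$ bins. We prove that the whole posterior is asymptotically Gaussian in total variation if $N^{\max(2,1+2\beta)}\log^3n=o(n)$. For $\beta\ge1/2$ this condition is necessary up to the logarithm. It follows that marginal credible bands for the Lévy density have exact asymptotic coverage and essentially minimax width. In the same range we determine the mixing time of the sampler of Belomestny, Gugushvili, Schauer and Spreij, which updates $\beta$ by thinning and superposing Gamma processes. Unless the data come from a Gamma process, it needs order $n$ iterations however it is tuned, and this order is attained. We then give a sampler without discretisation error whose mixing time has exact order $N^{2\beta}$. From an explicit starting point it samples the posterior at polynomial cost.

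## 1. Introduction

In this paper we answer two questions on nonparametric Bayesian inference for infinite activity subordinators observed at low frequency: whether credible intervals are confidence intervals, and how many MCMC iterations it takes to compute them.

Our model is the class of $\theta$-subordinators of Belomestny et al. (2019), henceforth BGSS. That paper proves posterior consistency when the activity parameter $\beta$ is known. It also constructs a sampler for unknown $\beta$ and uses it to draw marginal credible bands. Neither the coverage of the bands nor the speed of the sampler is established there. In both questions $\beta$ is the main difficulty. Path laws with different values of $\beta$ are mutually singular, and $\beta$ is also the degree of ill-posedness of the problem.

Let $\beta_0$ be the true value of $\beta$ and $N$ the number of bins in the prior. Our results are as follows.

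1. A Bernstein–von Mises theorem holds in total variation, jointly for $\alpha$, $\beta$ and all bin heights, if $N^{\max(2,1+2\beta_0)}\log^3n=o(n)$. For $\beta_0\ge1/2$ it fails unless $N^{1+2\beta_0}=o(n)$. The admissible range is wide enough to give valid credible intervals of essentially optimal length.
2. The move used by BGSS for $\beta$ can only make steps of order $1/n$, while the posterior spread is $n^{-1/2}$. The mixing time from a warm start has exact order $n$, even if $N$ is fixed.
3. Stopping the stick-breaking construction of the bridges gives a finite augmentation with mixing time of exact order $N^{2\beta_0}$. For fixed $N$ this is bounded in $n$. An adequate starting point can be found by quadratic programming.

### 1.1. Literature overview

Frequentist rates, limit theorems and information bounds for low frequency Lévy data are given in Neumann and Reiß (2009), Nickl and Reiß (2012) and Trabs (2015). The closest Bayesian result is that of Nickl and Söhl (2019). They prove a Bernstein–von Mises theorem in a weak multiscale topology for periodic compound Poisson processes with Lévy density of smoothness greater than $5/2$. Their characteristic function does not decay, so the ill-posedness met here is absent. Jasra et al. (2019) treat parametric models at high frequency, and Wang and Martin (2021) replace the likelihood by a loss function. We know of no earlier nonparametric Bernstein–von Mises theorem, or mixing time bound, for an infinite activity Lévy process observed at low frequency.

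General results in growing dimension $d$ do not reach our range. For nonlinear inverse problems with ill-posedness factor $\sigma(d)$, Lu (2017) requires $\sigma(d)^4d^3\ll n$, which would correspond to $N^{3+4\beta_0}\ll n$. The bound of Katsevich (2023) is $d/\sqrt n$ times a worst-case third derivative. It requires $N^3\ll n$ already for $N$ equally likely multinomial cells. We borrow from that paper and from Kasprzak et al. (2022) the use of a local logarithmic Sobolev inequality. Our gain comes from measuring the nonlinearity through the supremum of a Fourier transform, which is much smaller for a typical posterior draw than in the worst case.

Deriving mixing bounds from posterior asymptotics goes back to Belloni and Chernozhukov (2009); see Ascolani and Zanella (2024) for Gibbs samplers. Nickl and Wang (2024) use local log-concavity and an initial estimator to obtain polynomial-time sampling in a nonlinear inverse problem. Our upper bounds use isoperimetric and comparison arguments of the kind found in Andrieu et al. (2024), Ascolani et al. (2024), Lee and Zhang (2024) and Qin (2025). Thinning is a standard way to reparametrise latent Poisson processes, see Papaspiliopoulos et al. (2007). Our lower bound for it appears to be new.

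### 1.2. Structure of the paper

Section 2 describes the model and Section 3 the two samplers. Section 4 contains the Bernstein–von Mises theorem, and Section 5 the mixing results. Section 6 lists what remains open. Technical lemmas are proved in Appendices A and B.

## 2. Statistical problem and approach

### 2.1. Statistical problem

Let $X$ be a driftless subordinator with Lévy density
$$v_\vartheta(x)=\frac\beta x e^{-\alpha x}w(x),\qquad x>0,\qquad\vartheta=(\alpha,\beta,w),$$
where $w=e^{-\theta}$. As in the consistency theorem of BGSS, $w=1$ outside a known interval $[a,b]\subset(0,\infty)$. We observe $Z_i=X_i-X_{i-1}$ for $i=1,\dots,n$. The law of $Z_1$ is $P_\vartheta$ and its density is $p_\vartheta$. Any other fixed spacing $\Delta$ is covered by replacing $\beta$ with $\beta\Delta$.

### 2.2. Prior

Split $[a,b]$ into $N=N_n$ bins $B_1,\dots,B_N$ of length $\delta=(b-a)/N$. Let $\mathcal S_N$ be the space of functions on $[a,b]$ that are constant on each bin. We identify $w\in\mathcal S_N$ with its heights $w_j$, and take the prior uniform on
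$$\Theta=[\alpha_-,\alpha_+]\times[\beta_-,\beta_+]\times[w_-,w_+]^N,$$
where all endpoints are positive and fixed. This is a piecewise constant version of the prior in BGSS. The posterior is $\Pi_n$, with density $\pi_n$. We write $\overline\Theta$ for the larger set in which $w\colon[a,b]\to[w_-,w_+]$ is only required to be measurable.

### 2.3. Likelihood

Let $G$ be a Gamma process on $[0,1]$ with shape $\beta$ and rate one, and let $\mathcal G_\beta$ be its law. The path $D=G/G(1)$ is independent of $G(1)$, and $zD$ is the Gamma bridge from $0$ to $z$. Put
$$W_w(z,D)=\prod_{x\text{ jump of }zD}w(x),\qquad R_\vartheta(z)=\mathbb E\,W_w(z,D).$$
The function $R_\vartheta$ does not depend on $\alpha$, and equals one on $(0,a]$. Write $Lh(\zeta)=\int_a^be^{-\zeta x}h(x)x^{-1}dx$ and $L_w=L(w-1)$. The change of measure with respect to a Gamma process (BGSS, Section 2.2) gives
$$p_\vartheta(z)=z^{\beta-1}e^{-\alpha z-A(\vartheta)}R_\vartheta(z),\qquad A(\vartheta)=\log\Gamma(\beta)-\beta\log\alpha+\beta L_w(\alpha).\tag{2.1}$$
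This integrates to one for every $\alpha>0$. By analytic continuation,
$$\int_0^\infty e^{-\zeta z}z^{\beta-1}(R_\vartheta(z)-1)\,dz=\Gamma(\beta)\zeta^{-\beta}\big(e^{\beta L_w(\zeta)}-1\big),\qquad\operatorname{Re}\zeta>0.\tag{2.2}$$
We also use the Palm formula for the jumps $x$ of $zD$, see Perman et al. (1992):
$$\mathbb E\sum_xf(x,\text{other jumps})=\int_0^z\frac\beta x\Big(1-\frac xz\Big)^{\beta-1}\mathbb Ef\big(x,\text{jumps of }(z-x)D\big)\,dx.\tag{2.3}$$

### 2.4. Notation

The true parameter is $\vartheta_0=(\alpha_0,\beta_0,w_0)$. Let $\hat h(u)=\int e^{-iux}h(x)dx$, $\langle u\rangle=1+|u|$ and $t_+^{\beta-1}=t^{\beta-1}\mathbf 1_{t>0}$. For a direction $e=(e_\alpha,e_\beta,e_w)$, with $e_w$ extended by zero outside $[a,b]$, define the Hilbert norm
$$\|e\|^2=e_\alpha^2+e_\beta^2+\|e_w\|_-^2,\qquad\|h\|_-^2=\int\langle u\rangle^{-2\beta_0}|\hat h(u)|^2du.$$
We write $\ell_\vartheta=\log p_\vartheta$, and $\ell'_\vartheta[e]$, $\ell''_\vartheta[e,g]$ for derivatives in $\vartheta$. The empirical measure is $P_n$, and $d_{\mathcal H}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n$ or $N$.

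Suppose a probability measure $\nu$ on a convex subset of a Euclidean space has a density whose negative logarithm is $m$-strongly convex. It then satisfies the Poincaré, logarithmic Sobolev and isoperimetric inequalities (see Bakry et al., 2014):
$$\operatorname{Var}_\nu f\le\frac1m\int|\nabla f|^2d\nu,\qquad\mathcal{KL}(\nu',\nu)\le\frac1{2m}\int\Big|\nabla\log\frac{d\nu'}{d\nu}\Big|^2d\nu',\tag{2.4}$$
$$\nu\big((S_1\cup S_2)^c\big)\gtrsim\sqrt m\,\operatorname{dist}(S_1,S_2)\min(\nu(S_1),\nu(S_2)).\tag{2.5}$$

## 3. Sampling the posterior

### 3.1. The thinning sampler

Put $\Psi_\vartheta(z,G)=W_w(z,D)/R_\vartheta(z)$. The algorithm in Section 6 of BGSS has the invariant law
$$\Lambda(d\vartheta,dG_1,\dots,dG_n)=\Pi_n(d\vartheta)\prod_{i=1}^n\Psi_\vartheta(Z_i,G_i)\,\mathcal G_\beta(dG_i).$$
The intractable factors $R_\vartheta(Z_i)$ cancel in this expression.

A *thinning step* first proposes $\vartheta^\circ$ from a kernel $q(\vartheta,\cdot)$, which may depend on the data. If $\beta^\circ>\beta$, it adds an independent $\mathcal G_{\beta^\circ-\beta}$ path to each $G_i$. Otherwise it keeps each jump with probability $\beta^\circ/\beta$. The result $(\vartheta^\circ,G^\circ)$ is accepted with probability
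$$1\wedge\frac{\Pi_n(d\vartheta^\circ)q(\vartheta^\circ,d\vartheta)}{\Pi_n(d\vartheta)q(\vartheta,d\vartheta^\circ)}\prod_{i=1}^n\frac{\Psi_{\vartheta^\circ}(Z_i,G_i^\circ)}{\Psi_\vartheta(Z_i,G_i)}.$$
By the transdimensional balance lemma of BGSS, thinning and superposition define the same coupling of $\mathcal G_\beta$ and $\mathcal G_{\beta^\circ}$. The step is therefore $\Lambda$-reversible.

Our lower bound allows arbitrary tuning. For the upper bound, one sweep of the *thinning sampler* consists of three steps.

1. For each $i$, update $G_i$ by $m_i=\lceil(w_+\vee1)^{Z_i/a}\rceil$ independence Metropolis steps with proposal $\mathcal G_\beta$.
2. Draw $(\alpha,w)$ from its conditional law given $\beta$ and the paths.
3. Make a thinning step with $\beta^\circ\sim\mathcal N(\beta,n^{-2})$, keeping $(\alpha,w)$ fixed.

The number $\sum_im_i$ of proposals in step 1 is $O_P(n)$ if $\log w_+<a\alpha_0$. It is always at most polynomial in $n$, because $\max_iZ_i\lesssim\log n$ with probability tending to one.

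### 3.2. The stopped sampler

In size-biased order the jumps of $zD$ are $Y_{j-1}-Y_j$, where $Y_0=z$ and the ratios $Y_j/Y_{j-1}$ are independent $\operatorname{Beta}(\beta,1)$ variables. Stop at the first index $\tau\ge0$ with $Y_\tau<a$. Muliere and Tardella (1998) use such a rule to approximate the Dirichlet process. Here it causes no error: all remaining jumps are smaller than $a$, so $W_w(z,D)$ is a function of $Y=(Y_0,\dots,Y_\tau)$.

We take one such sequence for each observation as the latent variable, and again write $\Lambda$ for the joint posterior. Under the Gamma bridge, $Y$ has density $\beta^\tau(Y_\tau/z)^\beta/(Y_1\cdots Y_\tau)$. By (2.1), the conditional density of $\vartheta$ given the latent variables is proportional to
$$\mathbf 1_\Theta(\vartheta)\,e^{-\alpha\sum_iZ_i-nA(\vartheta)}\prod_{i=1}^n\beta^{\tau_i}Y_{i,\tau_i}^\beta\prod_{j=1}^Nw_j^{K_j},\tag{3.1}$$
where $K_j$ is the total number of imputed jumps in $B_j$. Given $(\alpha,\beta)$, the $w_j$ are independent truncated Gamma variables with shape $K_j+1$ and rate $nc_j$, where $c_j=\beta\int_{B_j}e^{-\alpha x}x^{-1}dx$. The marginal density of $(\alpha,\beta)$ is therefore explicit up to normalisation.

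One sweep of the *stopped sampler* consists of two steps.

1. Update each latent sequence by $m_i$ independence Metropolis steps, with stopped stick-breaking proposals.
2. Draw $\vartheta$ from (3.1).

## 4. Posterior asymptotics

### 4.1. Main results

**Condition 1.** We have $\alpha_0\in(\alpha_-,\alpha_+)$ and $\beta_0\in(\beta_-,\beta_+)$. On $[a,b]$ the function $w_0$ takes values in a compact subset of $(w_-,w_+)$. Moreover, one of the following holds:

(a) $w_0\in\mathcal S_N$ for every $n$;

(b) $w_0$ belongs to the Sobolev space $H^s[a,b]$ for some $s\in(1/2,1]$, and $N^{2s+2\beta_0}/n\to\infty$.

**Condition 2.** With $\kappa=\beta_0\vee\frac12$, we have $\eta_n^2:=N^{1+2\kappa}(\log n)^3/n\to0$.

Case (a) includes a fixed number of bins. In case (b) the two conditions are compatible whenever $s+\beta_0>1$. In particular they cover Lipschitz $w_0$ for every $\beta_0>0$.

Let $\vartheta_*=(\alpha_0,\beta_0,w_*)$, where $w_*=w_0$ in case (a), and $w_*\in\mathcal S_N$ is the approximation from Lemma A.4 in case (b). A subscript $*$ denotes evaluation at $\vartheta_*$. Let $\mathcal I[e,g]=P_*(\ell'_*[e]\ell'_*[g])$ be the Fisher information on $\mathbb R^2\times\mathcal S_N$, and put
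$$\gamma_n=\mathcal N\big(\vartheta_*+\mathcal I^{-1}P_n\ell'_*,\ (n\mathcal I)^{-1}\big).$$

**Theorem 4.1.** *Under Conditions 1 and 2, $\|\Pi_n-\gamma_n\|_{TV}=O_P(\eta_n)$.*

By Lemma A.4, the laws of the sample under $\vartheta_0$ and $\vartheta_*$ merge in total variation. In all proofs we may therefore assume that the data have law $P_*$. We work on the convex product set
$$U=\{\vartheta\in\Theta\colon|\alpha-\alpha_0|\vee|\beta-\beta_0|\vee\|w-w_*\|_-\le r_n\},\qquad r_n=\frac1{N^\kappa\log n}.$$
Condition 2 says precisely that $N\log n=o(nr_n^2)$. The nonlinearity of the model in a direction $g$ will be measured by
$$|g|_\diamond=\|g\|\log(2N)+\sup_u|\hat g_w(u)|+\max_{y\le b+1}|F_g(y)|,\qquad F_g(y)=\int_a^b(y-x)_+^{\beta_0-1}g_w(x)\frac{dx}x.$$

*Proof of Theorem 4.1.* We use the lemmas of Appendix A. Draw $\vartheta_*+g$ from $\gamma_n$, and let $\varphi$ be a linear functional of norm $\sigma$ with respect to $\|\cdot\|$. By Lemma A.3, $\varphi(g)$ is the sum of a centred Gaussian variable of variance $O(\sigma^2/n)$ and of $P_n\ell'_*[e]$ for a deterministic $e$ with $\|e\|\lesssim\sigma$.

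The score $\ell_*'[e]$ has variance $O(\sigma^2)$. By Lemma A.5 it is the sum of $-e_\alpha z+e_\beta\log z$ and a function bounded by $C\sigma\sqrt N$. Bernstein's inequality shows that for every $C'$ there is $C$ such that
$$|\varphi(g)|\le C\sigma\sqrt{(\log n)/n}$$
outside an event of joint probability $n^{-C'}$. We apply this to the following functionals, whose norms are bounded in Lemmas A.2 and A.5:

- the coordinates of $g$ in an orthonormal basis, with $\sigma=1$;
- the heights of $g_w$, with $\sigma\lesssim N^{\beta_0+1/2}$;
- the values $\hat g_w(u)$ for $|u|\le\pi/\delta$, with $\sigma\lesssim N^{\beta_0}$;
- the values $F_g(y)$ for $a\le y\le b+1$, with $\sigma\lesssim\sqrt N$.

The second family gives $\|g_w\|_\infty=o(1)$. Hence $\hat g_w$ and $F_g$ have bounded Hölder constants of order $\beta_0\wedge1$, and grids of polynomial size suffice for the last two families. By Lemma A.2 the supremum of $|\hat g_w|$ is attained on $|u|\le\pi/\delta$. Thus, with probability tending to one,
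$$\gamma_n\big(\vartheta_*+g\in U,\ |g|_\diamond\le C\eta_n/\sqrt N\big)\ge1-n^{-3}.\tag{4.1}$$
Also $\int\|g\|^2d\gamma_n=O_P(N/n)$.

Let $\Pi_U$ and $\gamma_U$ be the two measures conditioned on $U$. By (4.1) and Lemma A.8 it is enough to compare these. By Lemma A.7(a), $\Pi_U$ is $cn$-strongly log-concave for $\|\cdot\|$. Furthermore,
$$\frac1n\Big(\log\frac{d\Pi_U}{d\gamma_U}\Big)'[e]=P_n\ell'_{\vartheta_*+g}[e]-P_n\ell'_*[e]+\mathcal I[g,e].$$
By Lemma A.7(b), the norm of this functional is $O_P(1)$ uniformly on $U$. On the set in (4.1) it is at most $O_P(1)\,\eta_nN^{-1/2}(\|g\|+\sqrt{N/n})$. Pinsker's inequality and (2.4) now give
$$\|\Pi_U-\gamma_U\|_{TV}^2\le O_P(1)\,n\Big(\frac{\eta_n^2}N\cdot\frac Nn+n^{-3}\Big)=O_P(\eta_n^2).\qquad\square$$

The marginal bands in Sections 7 and 8 of BGSS are drawn for the function $-\log(xv(x))$. The next result concerns this function.

**Corollary 4.2.** *Assume Conditions 1 and 2. Let $\psi(\vartheta)$ be $\alpha$, $\beta$, or $-\log(xv_\vartheta(x))$ for a fixed $x\in(a,b)$. The equal-tailed credible interval for $\psi$ of level $p\in(0,1)$ contains $\psi(\vartheta_0)$ with probability tending to $p$. Its length is of order $n^{-1/2}$ in the first two cases and $N^{\beta_0+1/2}n^{-1/2}$ in the third.*

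*Proof.* Let $\varphi=\psi'(\vartheta_*)$. Its variance under $\gamma_n$ is
$$\sigma_n^2=\sup_e\frac{\varphi(e)^2}{n\,\mathcal I[e,e]}.$$
Lemmas A.2 and A.3 show that $\sigma_n$ has the stated order. For the lower bound in the third case, take $e=(0,0,h^\circ)$ with $h^\circ$ from Lemma A.2(c), placed so that $h^\circ(x)\ne0$.

The linearisation error is $O(g_\beta^2+g_w(x)^2)=o_P(\sigma_n)$ in the third case, and zero otherwise. The bias $\psi(\vartheta_*)-\psi(\vartheta_0)$ is either zero or, by Lemma A.4, $O(N^{1/2-s})=o(\sigma_n)$. By Theorem 4.1 the endpoints of the interval are
$$\psi(\vartheta_0)+\varphi(\mathcal I^{-1}P_n\ell'_*)\pm z_p\sigma_n+o_P(\sigma_n),$$
where $z_p$ is the normal $(1+p)/2$-quantile. The second term equals $\sigma_n\sqrt nP_n\ell'_*[e]$ for some $e$ with $\mathcal I[e,e]=1$. Lemma A.5 gives $P_*\ell'_*[e]^4\lesssim N=o(n)$, so Lyapunov's theorem applies. $\square$

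### 4.2. Optimality

The variance of a bin height under $\gamma_n$ is of order $N^{1+2\beta_0}/n$, and this computation does not use Condition 2. If this ratio does not tend to zero, then $\gamma_n(\Theta)$ stays away from one along a subsequence, and the Gaussian approximation fails. For $\beta_0\ge1/2$, Condition 2 is thus necessary up to the logarithm.

In case (b), let $N$ exceed $n^{1/(2s+2\beta_0)}$ by a slowly diverging factor. Up to an arbitrarily slowly diverging factor, the band then has width $n^{-(s-1/2)/(2s+2\beta_0)}$. This is the minimax pointwise rate on balls of $H^s$. To see this, take $\chi\in C_c^\infty$ with $\chi(0)=1$ and $\lceil\beta_0\rceil$ vanishing moments, and add $ct^{s-1/2}\chi((\cdot-x)/t)$ to $w_0$. The perturbation has $H^s$ norm $O(c)$. By Lemmas A.2(c) and A.3 it moves the density by $O(ct^{s+\beta_0})$ in Hellinger distance. Le Cam's two-point bound with $t=n^{-1/(2s+2\beta_0)}$ gives the claim.

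## 5. Mixing times

We call a reversible kernel *positive* if it is a nonnegative operator on $L^2(\Lambda)$. A thinning step with a Gaussian random walk proposal for $\beta$, as used by BGSS, is positive by Lemma B.1(a). Any other thinning step becomes positive if it is skipped with probability $1/2$.

**Theorem 5.1.** *Assume Conditions 1 and 2, and that $X$ is not a Gamma process. There is $c>0$ such that, with probability tending to one, some initial law $\mu\le7\Lambda$ has the following property. Apply any finite sequence of kernels, each of which either is a positive thinning step, or preserves $\Lambda$ and does not change $\beta$. If there are at most $cn$ thinning steps, then the resulting law of $\beta$ is at total variation distance more than $1/4$ from its posterior.*

The proposals are arbitrary and may move all parameters at once. The bridges may be redrawn exactly between thinning steps. Hence neither reparametrising $\vartheta$ nor improving the bridge sampler removes the obstruction.

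*Proof.* Let $\bar\beta$ and $\sigma^2\asymp1/n$ be the mean and variance of $\beta$ under $\gamma_n$. Put $\mu=\Lambda(\cdot\mid\beta>\bar\beta+\sigma)$. By Theorem 4.1 the conditioning event has probability tending to $0.158\ldots>1/7$.

By Lemma B.2, a thinning step in stationarity changes $\beta$ by $O(n^{-2})$ in mean square. By Lemma B.1(b), a sequence containing $k$ thinning steps changes it by $O(kn^{-2})$. Under $\mu$, the probability of ending in $\{\beta\le\bar\beta\}$ is therefore at most $Ckn^{-2}/\sigma^2$. This is below $1/8$ for $k\le cn$, while the posterior probability of this set tends to $1/2$. $\square$

Let $t_{\rm mix}(M,\epsilon)$ be the least number of sweeps after which, for every initial law $\mu\le M\Lambda$, the law of $\vartheta$ is within $\epsilon$ of $\Pi_n$ in total variation.

**Theorem 5.2.** *Assume Conditions 1 and 2. With probability tending to one, the following bounds hold for all $M\ge7$ and $\epsilon\le1/4$ with $\log(M/\epsilon)\le cnr_n^2$.*

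*(a) For the thinning sampler, $t_{\rm mix}(M,\epsilon)\le Cn\log(M/\epsilon)$. If $X$ is not a Gamma process, then also $t_{\rm mix}(M,\epsilon)\ge cn$.*

*(b) For the stopped sampler, $cN^{2\beta_0}\le t_{\rm mix}(M,\epsilon)\le CN^{2\beta_0}\log(M/\epsilon)$.*

*Proof.* We begin with the upper bounds. Put $t_n=n$ in (a) and $t_n=N^{2\beta_0}$ in (b). Let $\mathcal E_j$ be the Dirichlet form of step $j$. All steps are positive by Lemma B.1(a).

Since $\Psi_\vartheta(Z_i,\cdot)\le Cm_i$, one independence step dominates $1/(Cm_i)$ times its target. Hence $m_i$ steps have a spectral gap bounded below, and so has their tensor product over $i$. For bounded $f$ and $\bar f=\mathbb E_\Lambda[f\mid\vartheta]$, this gives $\|f-\bar f\|_{L^2(\Lambda)}^2\lesssim\mathcal E_1(f)$. Lemmas B.4 and A.8 give
$$\operatorname{Var}_\Lambda\bar f\lesssim t_n\sum_{j\ge2}\mathcal E_j(\bar f)+e^{-cnr_n^2}\|f\|_\infty^2.$$
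Moreover $\mathcal E_j(\bar f)\le2\mathcal E_j(f)+2\|f-\bar f\|_{L^2(\Lambda)}^2$. Let $\mathsf P$ be the adjoint of one sweep. By Lemma B.1(c),
$$\operatorname{Var}_\Lambda f\lesssim t_n\big(\operatorname{Var}_\Lambda f-\operatorname{Var}_\Lambda\mathsf Pf\big)+e^{-cnr_n^2}\|f\|_\infty^2.$$
Apply this to the densities $f_k=\mathsf P^k(d\mu/d\Lambda)$, which are bounded by $M$. Iteration yields
$$\operatorname{Var}_\Lambda f_k\le Me^{-ck/t_n}+CM^2e^{-cnr_n^2},$$
and both upper bounds follow.

The lower bound in (a) is Theorem 5.1. For (b), Lemma A.2(c) provides $h\in\mathcal S_N$ with $\|h\|_2=1$ and $\|h\|_-\lesssim N^{-\beta_0}$. The functional $f(\vartheta)=\int_a^bwh$ then has variance at least $cN^{2\beta_0}/n$ under $\gamma_n$. We claim that
$$\mathbb E_\Lambda\operatorname{Var}(f\mid Y)\lesssim1/n,\tag{5.1}$$
where $Y$ stands for all latent sequences.

Given $(Y,\alpha,\beta)$, the log-density of $w_j$ is $K_j\log w_j-nc_jw_j$ up to a constant, and $nc_j\asymp n/N$. If $K_j\ge nc_jw_-/2$, it is $cn/N$-strongly concave. Otherwise its slope is below $-nc_j/2$, so $w_j-w_-$ is dominated by an exponential variable of rate $nc_j/2$. In both cases $w_j$ has conditional variance $O(N/n)$. Hence $\operatorname{Var}(f\mid Y,\alpha,\beta)\lesssim1/n$.

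The derivative of the conditional mean of $w_j$ with respect to its rate is minus its variance. The derivatives of the rate in $\alpha$ and $\beta$ are $O(n/N)$. Therefore $\mathbb E[f\mid Y,\alpha,\beta]$ is $C$-Lipschitz in $(\alpha,\beta)$. The posterior variances of $\alpha$ and $\beta$ are $O(1/n)$, by (2.4) and Lemmas A.7 and A.8. This proves (5.1).

Step 1 does not change $f$, and by (5.1) step 2 changes it by $O(1/n)$ in mean square. The proof of Theorem 5.1, with $f$ in place of $\beta$, now gives the lower bound. $\square$

Theorem 5.2 allows very large $M$, and this lets us construct a start from the data. Put $k_\vartheta(x)=xv_\vartheta(x)\mathbf 1_{x>0}$. In the spirit of Neumann and Reiß (2009), let $\tilde\vartheta\in\Theta$ minimise
$$\int_{|u|\le N\sqrt{\log n}}\big|P_n(ze^{-iuz})-\hat k_\vartheta(u)P_n(e^{-iuz})\big|^2du,\tag{5.2}$$
with $(\alpha,\beta)$ restricted to a grid of mesh $1/n$. This amounts to $O(n^2)$ convex quadratic programmes in $w$.

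**Theorem 5.3.** *Assume Conditions 1 and 2. Draw $\vartheta$ uniformly from a cube of side $1/n$ in $\Theta$ that contains $\tilde\vartheta$, and draw the latent sequences from their conditional law. With probability tending to one, for every $\epsilon\in[e^{-cnr_n^2},1/4]$, the stopped sampler started in this way is within $\epsilon$ of $\Pi_n$ after*
$$CN^{2\beta_0}\big(N\log n+\log(1/\epsilon)\big)$$
*sweeps.*

The initial latent sequences can be drawn by rejection, with $O(\sum_im_i)$ proposals on average. A proposal for $Z_i\ge a$ uses $1+\beta\log(Z_i/a)$ Beta variables on average. Counting draws from explicit densities in one or two dimensions as elementary operations, the total cost is polynomial in $n$. Any accuracy $n^{-C'}$ is reached in $o(n)$ sweeps.

*Proof.* Let $\mathcal L(\vartheta)=\prod_i(p_\vartheta/p_*)(Z_i)$. By Markov's inequality, $\int_\Theta\mathcal L\le nC^N$ with probability tending to one. By Lemma B.5, $\|\tilde\vartheta-\vartheta_*\|^2=o_P(N(\log n)/n)$, so that $\tilde\vartheta\in U$. The functional $P_n\ell_*'$ has norm $O_P(\sqrt{N/n})$. Taylor's formula and Lemma A.7(a) therefore give $\log\mathcal L(\tilde\vartheta)\ge-N\log n$ with probability tending to one.

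By Lemma A.1, $\log\mathcal L$ varies by $O(1)$ on the cube. The initial law is thus at most $M\Lambda$ with $\log M\lesssim N\log n=o(nr_n^2)$. Now apply Theorem 5.2(b). $\square$

## 6. Outlook

We have not addressed a data-driven choice of $N$, or the necessity of Condition 2 for $\beta_0<1/2$. Theorem 5.1 concerns the continuous-time algorithm of BGSS rather than its discretisation, and we make no claim about mixing from arbitrary starting points. The assumption that $\theta$ vanishes near zero is used both for the rate $n^{-1/2}$ for $\beta$ and for the exactness of the stopped sampler. Stable bridges also have a size-biased construction, so the same stopping rule may be useful for tempered stable models with unknown index.

## Appendix A. Technical results for Section 4

Put $\lambda=\alpha_-/20$ and $l=\lceil\beta_0\rceil$. Lemmas A.1–A.4 do not use Condition 2. In all later lemmas both conditions are assumed, $n$ is large, the data have law $P_*$, and directions belong to $\mathbb R^2\times\mathcal S_N$.

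**Lemma A.1.** *Uniformly in $z>0$ and $\vartheta\in\overline\Theta$, we have $R_\vartheta(z)\asymp1$. The derivatives of $R_\vartheta(z)$ in $\vartheta$ of order at most three are continuous in $z$, and are bounded when directions are measured in the supremum norm. The number $K$ of jumps of $zD$ in $[a,2b]$ satisfies $\mathbb E\,C^K\lesssim1$ for every fixed $C\ge1$. With probability tending to one, the log-likelihood is $O(n)$-Lipschitz on $\Theta$ in the maximum norm.*

*Proof.* Expanding $\prod(1+(w(x)-1))$ and iterating (2.3), we obtain
$$R_\vartheta(z)=\sum_{j\ge0}\frac{\beta^j}{j!}\int_{[a,b]^j}\Big(1-\frac{x_1+\dots+x_j}z\Big)_+^{\beta-1}\prod_{i=1}^j\frac{w(x_i)-1}{x_i}\,dx.\tag{A.1}$$
If $z\ge2bj$, the kernel and its $\beta$-derivatives are bounded. Otherwise their absolute integrals over $x_1$ are $O(z)=O(j)$. So the $j$th term and its derivatives are $O(C^j/j!)$. They are continuous in $z$, because the convolution of a locally integrable function with a bounded compactly supported function is continuous.

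The same series, with $[a,2b]$ and $C$ in place of $[a,b]$ and $w$, bounds $\mathbb E\,C^K$. Jensen's inequality gives $R_\vartheta\ge(w_-\wedge1)^{\mathbb EK}$. The last claim follows from (2.1) and the law of large numbers for $z+|\log z|$. $\square$

For $k\in\mathbb Z$ let $J_k=[(2k-1)\pi/\delta,(2k+1)\pi/\delta)$. For functions of the frequency $u$ put
$$|F|_\sharp=\sup_k\langle k\rangle^{1+\beta_0/2}\|F\|_{L^2(J_k)},\qquad\omega(u)=\langle u\rangle^{-\beta_0}\langle\delta u\rangle^{\beta_0/2}.$$

**Lemma A.2.** *(a) Convolution with a fixed Schwartz function is bounded for $|\cdot|_\sharp$, and $\|F\|_1\lesssim\sqrt N|F|_\sharp$.*

*(b) Let $h\in\mathcal S_N$ and fix $\chi\in C_c^\infty$. Then $\sup|\hat h|=\sup_{J_0}|\hat h|$, and*
$$\|h\|_2\lesssim N^{\beta_0}\|h\|_-,\qquad|\omega\widehat{\chi h}|_\sharp\lesssim\|h\|_-,\qquad|\langle u\rangle^{-\beta_0/2}\widehat{\chi h}|_\sharp\lesssim\|h\|_2.$$

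*(c) Let $f$ be supported on disjoint intervals of length at most $t$, and orthogonal on each of them to the polynomials of degree less than $l$. Then $\|f\|_-\lesssim t^{\beta_0}\|f\|_2$. In particular $\|h^\circ\|_-\lesssim N^{-\beta_0}\|h^\circ\|_2$, where $h^\circ$ has heights $(-1)^j\binom lj$ on $l+1$ consecutive bins and vanishes elsewhere. For $N\le l$ we take $h^\circ=1$.*

*Proof.* The shifted block $J_k-v$ meets at most two blocks, whose indices differ from $k$ by $O(\langle v\rangle)$. Thus $|F(\cdot-v)|_\sharp\lesssim\langle v\rangle^C|F|_\sharp$, which gives the first claim in (a). The second follows from the Cauchy–Schwarz inequality on each block.

For $h\in\mathcal S_N$ the function $|u\hat h(u)|$ has period $2\pi/\delta$. Hence
$$|\hat h(u+2\pi k/\delta)|\le\frac{|\hat h(u)|}{2|k|-1},\qquad u\in J_0,\ k\ne0.$$
On $J_0$ we have $\langle u\rangle\lesssim N$. On $J_k$ with $k\ne0$ we have $\langle u\rangle\asymp|k|N$ and $\omega\asymp N^{-\beta_0}|k|^{-\beta_0/2}$. This proves (b) without the factor $\chi$. That factor is inserted as in (a), since a shift by $v$ changes either weight by a factor $O(\langle v\rangle^C)$.

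For (c), Taylor's formula on each interval gives $|\int f\phi|\lesssim t^l\|f\|_2\|\phi^{(l)}\|_2$. So $\|f\|_{H^{-l}}\lesssim t^l\|f\|_2$, and the claim follows by Hölder's inequality in the frequency domain. $\square$

The next lemma is a global two-sided stability estimate.

**Lemma A.3.** *If $\vartheta,\vartheta'\in\overline\Theta$ and $\beta'=\beta_0$, then $d_{\mathcal H}(p_\vartheta,p_{\vartheta'})\asymp\|\vartheta-\vartheta'\|$. Consequently $\mathcal I[e,e]\asymp\|e\|^2$.*

*Proof.* On $[a/2,a]$ we have $\log p_\vartheta=-A(\vartheta)-\alpha z+(\beta-1)\log z$, which is bounded. Linear independence of $1,z,\log z$ gives
$$|\alpha-\alpha'|+|\beta-\beta'|+|A(\vartheta)-A(\vartheta')|\lesssim d_{\mathcal H}(p_\vartheta,p_{\vartheta'}).\tag{A.2}$$
The scores for $\alpha$ and $\beta$ are $O(1+z+|\log z|)$. Replacing $(\alpha,\beta)$ by $(\alpha',\beta')$ therefore moves $p_\vartheta$ by $O(|\alpha-\alpha'|+|\beta-\beta'|)$ in Hellinger distance. Together with (A.2), this reduces both inequalities to the case $(\alpha,\beta)=(\alpha',\beta_0)$.

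In that case $p_\vartheta/p_{\vartheta'}\asymp1$ and $e^{A(\vartheta)-A(\vartheta')}=P_{\vartheta'}(R_\vartheta/R_{\vartheta'})$. Using (A.2) again, we get $d_{\mathcal H}\asymp\|R_\vartheta-R_{\vartheta'}\|_{L^2(P_{\vartheta'})}$. Put
$$\Phi_\rho=\|e^{-\rho z}z^{\beta_0-1}(R_\vartheta-R_{\vartheta'})\|_2.$$
Since $R_\vartheta-R_{\vartheta'}$ vanishes on $(0,a]$, we have $\Phi_\rho\lesssim d_{\mathcal H}\lesssim\Phi_\lambda$ for every fixed $\rho\ge\alpha_+$. For any fixed $\rho>0$, (2.2) and Plancherel's theorem give
$$\Phi_\rho^2\asymp\int\langle u\rangle^{-2\beta_0}\big|e^{\beta_0L_w(\rho+iu)}-e^{\beta_0L_{w'}(\rho+iu)}\big|^2du.$$
Now $|L_w(\rho+iu)|\le Ce^{-a\rho}$. The difference of exponentials is thus $O(|L_w-L_{w'}|)$, and it is comparable to $|L_w-L_{w'}|$ once $\rho$ is large.

Finally, $L_w-L_{w'}$ is the Fourier transform of $e^{-\rho x}x^{-1}(w-w')$. Multiplication by a $C_c^\infty$ function is bounded for $\|\cdot\|_-$, so this function has norm comparable to $\|w-w'\|_-$. The statement on $\mathcal I$ follows by letting $t\to0$ in $d_{\mathcal H}(p_{\vartheta_*+te},p_*)/t$. $\square$

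**Lemma A.4.** *Under Condition 1(b) there are $w_*\in\mathcal S_N$ such that, for large $n$,*
$$\|w_*-w_0\|_\infty\lesssim N^{1/2-s},\qquad\|w_*-w_0\|_2\lesssim N^{-s},\qquad\|w_*-w_0\|_-\lesssim N^{-s-\beta_0}.$$
*In particular $\|P_*^{\otimes n}-P_{\vartheta_0}^{\otimes n}\|_{TV}\to0$.*

*Proof.* The function $\bar w$ of bin averages satisfies the first two bounds, by the Sobolev embedding and the fractional Poincaré inequality. Divide the bins into groups of between $l$ and $2l-1$ consecutive bins.

A polynomial of degree less than $l$ with zero integral over $l$ disjoint intervals vanishes. Hence on each group there is a step function with the same first $l$ moments as $w_0-\bar w$. By scaling, it can be chosen so that its $L^2$ and supremum norms are at most a constant times those of $w_0-\bar w$ on the group. Add these corrections to $\bar w$ to obtain $w_*$, and apply Lemma A.2(c).

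By Lemma A.3 the total variation distance is $O(\sqrt nN^{-s-\beta_0})=o(1)$. $\square$

For continuous $f$ vanishing on $(-\infty,a]$, let $\|f\|_\sharp$ be the $|\cdot|_\sharp$ norm of the Fourier transform of $e^{-\lambda z}f(z)$. Write $S_e=R'_*[e]$. Note that the first two derivatives of $A$ are bounded for $\|\cdot\|$, because $w$ enters $A$ through an integral against a smooth function.

**Lemma A.5.** *Uniformly in $\vartheta\in U$,*
$$\|R'_\vartheta[e]\|_\sharp\lesssim\|e\|,\qquad\|R''_\vartheta[e,g]\|_\sharp\lesssim\|e\|\,|g|_\diamond.$$
*Moreover,*
$$\|S_e\|_\infty\lesssim\|e\|+\max_{y\le b+1}|F_e(y)|\lesssim\sqrt N\|e\|,\qquad|e|_\diamond\lesssim N^\kappa\|e\|.$$

*Proof.* On $[a,\infty)$, the function $\Gamma(\beta)z^{1-\beta}e^{-\lambda z/2}$ and its first two $\beta$-derivatives are restrictions of a bounded family of Schwartz functions. By (2.2) and Lemma A.2(a), it is enough to bound in $|\cdot|_\sharp$ the derivatives of
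$$\zeta^{-\beta}\big(e^{\beta L_w(\zeta)}-1\big),\qquad\zeta=\lambda/2+iu.$$
On this line $L_w$ is bounded and $|Lh|\lesssim\sup|\hat h|$. Since $|\beta-\beta_0|\le1/\log n$,
$$|\zeta|^{-\beta}\lesssim\omega(u),\qquad|\zeta|^{-\beta}|\log\zeta|\lesssim\log(2N)\,\omega(u).$$
Up to constants, the derivatives are therefore bounded as follows:

- once or twice in $\beta$, by $\langle u\rangle^{-\beta_0/2}|L(w-1)|$;
- once in $w$ in direction $h$, by $\omega|Lh|$;
- once in $\beta$ and once in direction $h$, by $\log(2N)\,\omega|Lh|$;
- in directions $h_1$ and $h_2$, by $\omega|Lh_1|\sup|\hat h_2|$.

Lemma A.2(b) gives the first two claims.

Fourier inversion and Lemma A.2 yield $\max_{y\le b+1}|F_e(y)|\lesssim\int|\zeta|^{-\beta_0}|Le_w|\,du\lesssim\sqrt N\|e\|$. For $y>b+1$, the function $(1-x/y)^{\beta_0-1}/x$ is uniformly smooth near $[a,b]$, so $|F_e(y)|\lesssim y^{\beta_0-1}\|e\|$.

By (A.1), the $w$-part of $S_e$ equals $\beta_0z^{1-\beta_0}(F_e*\nu)(z)$. Here $\nu$ is the convolution exponential of the signed measure $\beta_0(w_*(x)-1)x^{-1}dx$, and $\int e^x|\nu|(dx)\lesssim1$. For $0\le x\le z$,
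$$\langle z-x\rangle^{\beta_0-1}\le\langle z\rangle^{\beta_0-1}\langle x\rangle^{|\beta_0-1|}.$$
This gives the bound for the $w$-part, and Lemma A.1 handles the $\beta$-part. The last claim follows from $\sup|\hat e_w|\lesssim\|e_w\|_2\lesssim N^{\beta_0}\|e\|$. $\square$

**Lemma A.6.** *(a) With probability tending to one, $P_n[y,y+\delta]\lesssim\delta e^{-4\lambda y}$ for all $y\ge a$.*

*(b) On this event, $P_nf^2+P_\vartheta(e^{2\lambda z}f^2)\lesssim\|f\|_\sharp^2$ for all $f$ and all $\vartheta\in\Theta$.*

*(c) $\sup_{\|f\|_\sharp\le1}|(P_n-P_*)(f/R_*)|=O_P(\sqrt{N/n})$.*

*(d) $\sup_{\|e\|,\|g\|\le1}|(P_n-P_*)(S_eS_g/R_*^2)|=O_P(\sqrt{N(\log n)/n})$.*

*Proof.* With probability tending to one, no observation exceeds $y_n=(2/\alpha_-)\log n$. Partition $[a,\infty)$ into cells of length $\delta$. A cell starting at $y\le y_n$ has probability $O(\delta e^{-4\lambda y})$, and $n\delta e^{-4\lambda y}\gtrsim n^{1/10}$ because $N\le\sqrt n$. Chernoff's inequality and a union bound give (a).

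For (b) we use the classical Plancherel–Pólya argument. Write $e^{-\lambda z}f=\sum_ke^{2\pi ikz/\delta}f_k$, where each $f_k$ has spectrum in $J_0$. Then
$$\sum_{\rm cells}\delta\sup_{\rm cell}|f_k|^2\lesssim\|f_k\|_2^2+\delta^2\|\partial_zf_k\|_2^2\lesssim\|f_k\|_2^2.$$
By (a) and Minkowski's inequality, $(P_nf^2)^{1/2}\lesssim\sum_k\|f_k\|_2\lesssim\|f\|_\sharp$. The bound for $P_\vartheta$ follows from $p_\vartheta\lesssim e^{-4\lambda z}$ on $[a,\infty)$.

For (c), put $\xi_n(u)=(P_n-P_*)(e^{(\lambda+iu)z}/R_*)$, so that $\mathbb E|\xi_n(u)|^2\lesssim1/n$. By Fourier inversion the supremum is at most $C\sum_k\langle k\rangle^{-1-\beta_0/2}\|\xi_n\|_{L^2(J_k)}$. This has expectation $O(\sqrt{N/n})$.

For (d), let $(e_j)$ be an orthonormal basis. By Lemma A.5 the vector $(S_{e_j}/R_*)_j$ has squared length $O(N)$, and its second moment matrix has bounded operator norm. Apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) to its centred outer products, with uniform bound $O(N)$ and variance parameter $O(nN)$. $\square$

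**Lemma A.7.** *Uniformly in $\vartheta=\vartheta_*+g\in U$ and $\|e\|=1$:*

*(a) $-P_n\ell''_\vartheta[e,e]=\mathcal I[e,e]+o_P(1)$;*

*(b) $\big|P_n\ell'_\vartheta[e]-P_n\ell'_*[e]+\mathcal I[g,e]\big|\le O_P(1)\big\{|g|_\diamond\big(\|g\|+\sqrt{N/n}\big)+\|g\|\sqrt{N(\log n)/n}\big\}$.*

*Proof.* Put $T=R_\vartheta-R_*$ and $V=R'_\vartheta[e]-S_e$. Taylor's formula and Lemma A.5 give
$$\|T\|_\sharp\lesssim\|g\|,\qquad\|T-S_g\|_\sharp\lesssim\|g\|\,|g|_\diamond,\qquad\|V\|_\sharp+\|S_g\|_\infty\lesssim|g|_\diamond\lesssim1/\log n.$$
By Lemma A.6(b) these bounds also hold in $L^2(Q)$, where $Q=P_n+P_*+P_\vartheta$. Since $\sqrt N\|g\|\lesssim1$,
$$\|S_eT\|_{L^2(Q)}\lesssim\|S_g\|_\infty+\|S_e\|_\infty\|T-S_g\|_\sharp\lesssim|g|_\diamond.$$
The difference $\ell'_\vartheta[e]-\ell'_*[e]$ equals a constant of size $O(\|g\|)$ plus $R'_\vartheta[e]/R_\vartheta-S_e/R_*$. The latter is $O(|V|+|S_eT|)$, so
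$$\Big\|\frac{R'_\vartheta[e]}{R_\vartheta}-\frac{S_e}{R_*}\Big\|_{L^2(Q)}+\|\ell'_\vartheta[e]-\ell'_*[e]\|_{L^2(Q)}\lesssim|g|_\diamond.\tag{A.3}$$

Next, $p_\vartheta/p_*=\exp(\Upsilon)(1+T/R_*)$, where
$$\Upsilon=-g_\alpha z+g_\beta\log z-A(\vartheta)+A(\vartheta_*).$$
The function $\exp(\Upsilon)-1$ differs from its linearisation in $g$ by $O(\|g\|^2)$ in $L^2(P_*)$. It is $O(\|g\|e^{\lambda z})$ for $z\ge a$. With Lemma A.6(b) this gives
$$\|p_\vartheta/p_*-1-\ell'_*[g]\|_{L^2(P_*)}\lesssim\|g\|\,|g|_\diamond.\tag{A.4}$$

We first prove (b). Since $P_\vartheta\ell'_\vartheta=0$, (A.3) and (A.4) imply
$$P_*\ell'_\vartheta[e]=-P_*\big(\ell'_\vartheta[e](p_\vartheta/p_*-1)\big)=-\mathcal I[g,e]+O(\|g\|\,|g|_\diamond).$$
It remains to apply $P_n-P_*$ to
$$\frac{R'_\vartheta[e]}{R_\vartheta}-\frac{S_e}{R_*}=\frac V{R_*}-\frac{S_eS_g}{R_*^2}+O\big(|VT|+|S_e|T^2+|S_e||T-S_g|\big).$$
The first two terms are covered by Lemma A.6(c) and (d). By the Cauchy–Schwarz inequality, the remainder has $Q$-integral $O(\|g\|\,|g|_\diamond)$.

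For (a), note that $\|R''_\vartheta[e,e]\|_\sharp\lesssim N^\kappa$. By (A.3) and the bound on $T$,
$$\ell''_\vartheta[e,e]=-A''(\vartheta)[e,e]+f+\text{remainder},\qquad f=\frac{R''_\vartheta[e,e]}{R_*}-\frac{S_e^2}{R_*^2},$$
where the remainder is $O(N^\kappa\|g\|)=o(1)$ in $L^1(Q)$. Lemma A.6(c), (d) and Condition 2 give $(P_n-P_*)f=o_P(1)$. By (A.4),
$$|(P_*-P_\vartheta)f|\lesssim\|g\|\,\|f\|_{L^2(P_*)}\lesssim N^\kappa\|g\|=o(1).$$
Hence $P_n\ell''_\vartheta[e,e]=P_\vartheta\ell''_\vartheta[e,e]+o_P(1)=-P_\vartheta\ell'_\vartheta[e]^2+o_P(1)$. Finally, (A.3), (A.4) and $P_*\ell'_*[e]^4\lesssim N$ show that $P_\vartheta\ell'_\vartheta[e]^2=\mathcal I[e,e]+o(1)$. $\square$

**Lemma A.8.** *With probability tending to one, $\Pi_n(U^c)\le e^{-cnr_n^2}$.*

*Proof.* Cover $\Theta$ by at most $n^{CN}$ cubes of side $1/n$. By Lemma A.1 the log-likelihood varies by $O(1)$ on each. In every cube that meets $U^c$, choose a point of $U^c$. By Lemma A.3 its Hellinger distance $d$ from $p_*$ is at least $cr_n$.

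Apply Markov's inequality to the square root of the likelihood ratio at this point. The ratio exceeds $e^{-nd^2/2}$ with probability at most $e^{-nd^2/4}$. Since $N\log n=o(nr_n^2)$, with probability tending to one the ratio is at most $e^{-cnr_n^2}$ throughout $U^c$. Its integral over a cube around $\vartheta_*$ is at least $cn^{-N-2}$, and $\Theta$ has volume at most $C^N$. The claim follows from Bayes' formula. $\square$

## Appendix B. Technical results for Section 5

The first lemma collects general facts on Markov kernels. Part (b) is a variant of the Markov type inequality of Ball (1992). Part (d) is the usual close coupling argument, cf. Andrieu et al. (2024), Lemmas 5 and 15.

**Lemma B.1.** *(a) Conditional draws, independence Metropolis steps, and thinning steps with a Gaussian random walk proposal for $\beta$ are positive.*

*(b) Run a finite sequence of $\Lambda$-invariant kernels from $\Lambda$. Suppose that $k$ of them are positive and change $f$ by at most $v$ in mean square, and that the others do not change $f$. Then the total change of $f$ is at most $2kv$ in mean square.*

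*(c) If $\mathsf P$ is a product of at most three positive kernels with Dirichlet forms $\mathcal E_j$, then $\sum_j\mathcal E_j(f)\lesssim\operatorname{Var}f-\operatorname{Var}\mathsf Pf$.*

*(d) Let $\nu$ be as in (2.5). Suppose that a $\nu$-reversible kernel, started from any two points at distance at most $d$, gives laws at total variation distance at most $1-c_0$. Then $\operatorname{Var}_\nu f\lesssim c_0^{-2}\big(1\vee(md^2)^{-1}\big)\mathcal E(f)$.*

*Proof.* (a) A conditional draw is an orthogonal projection. For a Metropolis step, rejections contribute a nonnegative term to the quadratic form. For any $\rho\ge0$, the kernel $\rho(x)\wedge\rho(y)=\int_0^\infty\mathbf 1_{\rho(x)>t}\mathbf 1_{\rho(y)>t}\,dt$ is nonnegative definite. This settles independence steps.

For a thinning step, realise the paths for all shapes together, as a process $(G^\beta)$ with independent increments in $\beta$. Fix $(\alpha,w)$ and put $\rho(\beta)=\pi_n(\vartheta)\prod_i\Psi_\vartheta(Z_i,G_i^\beta)$, which is zero outside $\Theta$. Accepted moves contribute
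$$\mathbb E\iint f(\beta,G^\beta)f(\beta^\circ,G^{\beta^\circ})\,\big(\rho(\beta)\wedge\rho(\beta^\circ)\big)\,q(\beta^\circ-\beta)\,d\beta\,d\beta^\circ.$$
This is nonnegative, because the Gaussian density $q$ is a positive definite function.

(b) Norms and inner products are those of $L^2(\Lambda)$. Apply the kernels to $f_0=f$ in reverse order, and write $f_t=\mathsf P_tf_{t-1}$, ending with $f_T$. The mean square change is $2s$, where $s=(f,f-f_T)$. For a positive kernel,
$$\|f_{t-1}-f_t\|^2\le\mathcal E_t(f_{t-1})\le\|f_{t-1}\|^2-\|f_t\|^2.\tag{B.1}$$
In $s=\sum_t(f,(1-\mathsf P_t)f_{t-1})$, the terms of the kernels that do not change $f$ vanish. The Cauchy–Schwarz inequality for the other terms and (B.1) give
$$s^2\le\frac{kv}2\big(\|f\|^2-\|f_T\|^2\big)\le kvs.$$

(c) In the same notation, $\mathcal E_t(f)\le2\mathcal E_t(f_{t-1})+2\|f-f_{t-1}\|^2$. Sum over $t$ and use (B.1).

(d) For a set $S$, let $S_1\subset S$ and $S_2\subset S^c$ consist of the points from which the chain changes side with probability less than $c_0/2$. These sets are at distance at least $d$. If one of them has less than half the mass of its side, the flow out of $S$ is at least $c_0\min(\nu(S),\nu(S^c))/4$. Otherwise apply (2.5). The conductance is thus at least a constant times $c_0(1\wedge\sqrt m\,d)$, and Cheeger's inequality concludes. $\square$

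We now describe the thinning coupling for $\beta^\circ=\beta+t$ with $0<t\le1$. Here $G^\circ=G+G'$ with $G'\sim\mathcal G_t$. The fraction $\varrho=G'(1)/G^\circ(1)$ has law $\operatorname{Beta}(t,\beta)$, and $\varrho$ and the normalised paths $D,D'$ are independent. Moreover,
$$W_w(z,D^\circ)=W_w((1-\varrho)z,D)\,W_w(\varrho z,D').\tag{B.2}$$
On $(0,1/2]$ the density of $\varrho$ lies between $ct$ and $Ct/\varrho$. Put
$$H^2(z)=\mathbb E\Big(\sqrt{\Psi_\vartheta(z,G)}-\sqrt{\Psi_{\vartheta^\circ}(z,G^\circ)}\Big)^2.$$
The next two lemmas show that this quantity is on average of order $t$, rather than $t^2$ as for a differentiable family. This is the source of the mixing time $n$.

**Lemma B.2.** *Suppose $X$ is not a Gamma process. With probability tending to one, every thinning step started from $\Lambda$ changes $\beta$ by at most $Cn^{-2}$ in mean square.*

*Proof.* For a function $R$, let $\mathcal V_R(z)=\inf_{r\in\mathbb R}\int_{z-a/2}^z(R(y)-r)^2dy$. If $\mathcal V_{R_{\vartheta_0}}$ vanished on $(a,\infty)$, then $R_{\vartheta_0}\equiv1$, and (2.2) would give $w_0=1$ almost everywhere. By continuity, $\mathcal V_{R_{\vartheta_0}}$ is therefore bounded below on a nondegenerate compact interval $J\subset(a,\infty)$. By Lemmas A.1, A.4 and A.5, $R_\vartheta\to R_{\vartheta_0}$ in $L^2$ on bounded sets, uniformly over $U$. Hence $\mathcal V_{R_\vartheta}\ge c$ on $J$ for all $\vartheta\in U$.

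Take $\vartheta,\vartheta^\circ\in U$ with $\beta^\circ=\beta+t>\beta$, and $z\in J$. Weighting the coupling by $\Psi_\vartheta(z,G)$ leaves the law of $\varrho$ unchanged. By (B.2), weighting it by $\Psi_{\vartheta^\circ}(z,G^\circ)$ multiplies the density of $\varrho$ on $(0,a/(2z))$ by
$$R_{(\alpha,\beta,w^\circ)}((1-\varrho)z)\big/R_{\vartheta^\circ}(z).$$
Hellinger distance decreases on passing to marginals, and $(\alpha,\beta,w^\circ)\in U$. Therefore
$$H^2(z)\gtrsim t\,\mathcal V_{R_{(\alpha,\beta,w^\circ)}}(z)\gtrsim t.$$
With probability tending to one, at least $cn$ observations lie in $J$. Then
$$\prod_{i=1}^n\big(1-H^2(Z_i)/2\big)\le e^{-cn|\beta^\circ-\beta|}.\tag{B.3}$$
By symmetry this also holds for $\beta^\circ<\beta$.

Let $F$ be the density of $\Pi_n(d\vartheta)q(\vartheta,d\vartheta^\circ)$ with respect to a symmetric measure. The accepted moves have density
$$\mathbb E\Big[F(\vartheta,\vartheta^\circ)\prod_i\Psi_\vartheta(Z_i,G_i)\ \wedge\ F(\vartheta^\circ,\vartheta)\prod_i\Psi_{\vartheta^\circ}(Z_i,G_i^\circ)\Big].$$
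By $x\wedge y\le\sqrt{xy}$ and (B.3), on $U\times U$ this is at most
$$\sqrt{F(\vartheta,\vartheta^\circ)F(\vartheta^\circ,\vartheta)}\;e^{-cn|\beta^\circ-\beta|}.$$
The square root integrates to at most one. By stationarity, accepted moves outside $U\times U$ have probability at most $2\Pi_n(U^c)$. The mean square change is thus at most $\sup_{t>0}t^2e^{-cnt}+C\Pi_n(U^c)\lesssim n^{-2}$. $\square$

**Lemma B.3.** *With probability tending to one, the following hold.*

*(a) For $\vartheta,\vartheta'\in\Theta$, the conditional laws of the latent variables of the stopped sampler are at total variation distance at most $C\sqrt n(|\beta-\beta'|+\|w-w'\|_2)$. The same is true for the thinning sampler if $\beta=\beta'$.*

*(b) If $\vartheta,\vartheta^\circ\in U$ differ only in $\beta$, and by at most $1/n$, then*
$$\mathbb E\Big[\prod_i\Psi_\vartheta(Z_i,G_i)\wedge\prod_i\Psi_{\vartheta^\circ}(Z_i,G_i^\circ)\Big]\ge c.$$

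*Proof.* Let $\beta_1=\beta_-\wedge\frac12$ and $\phi_n(x)=P_n\big((z-x)^{\beta_1-1}\mathbf 1_{0<z-x<\delta}\big)$. For $x\in[a,2b]$ we have $(1-x/z)_+^{\beta-1}\lesssim1+(z-x)_+^{\beta_1-1}$. By Lemma A.6(a), the $P_n$-integral of this bound is $O(1+\phi_n(x))$. So for any $\Omega\ge0$ supported in $[a,2b]$, (2.3) and Lemma A.1 give
$$\sum_{i=1}^n\mathbb E\Big[C^K\sum_{x\text{ jump of }Z_iD}\Omega(x)\Big]\lesssim n\int\Omega\,(1+\phi_n).\tag{B.4}$$
Lemma A.6(a) also gives $\int_{B_j}\phi_n\lesssim\delta$. Minkowski's inequality gives $\|\phi_n\|_p\lesssim N^{-c}$ for a fixed $p\in(1,1/(1-\beta_1))$.

(a) Let $g=\vartheta'-\vartheta$. Along the segment from $\vartheta$ to $\vartheta'$, the score of one latent variable is the centred version of
$$g_\beta\big(\tau/\beta-\log(z/Y_\tau)\big)+\sum_xg_w(x)/w(x).$$
This vanishes for $z<a$. For $z\ge a$, under the Gamma bridge the points $\log(z/Y_j)$ form a Poisson process of rate $\beta$. Hence $\tau-1$ is Poisson with mean $\beta\log(z/a)$, and $\log(a/Y_\tau)$ is exponential.

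Since $\mathbb E\Psi_\vartheta^2\lesssim1$, the Cauchy–Schwarz inequality bounds the weighted second moment of the first term by $Cg_\beta^2(1+z)$. For the second term use (B.4) with $\Omega=g_w^2$. The total Fisher information along the segment is therefore $O(n(g_\beta^2+\|g_w\|_2^2))$. Integrating its square root bounds the Hellinger distance. For the thinning sampler with $g_\beta=0$ the argument is the same.

(b) Let $\beta^\circ=\beta+t$ with $0<t\le1/n$. We have $H(z)=0$ for $z<a$. For $z\ge a$, since $R_\vartheta\asymp1$,
$$H^2(z)\lesssim\mathbb E\Big(\sqrt{W_w(z,D)}-\sqrt{W_w(z,D^\circ)}\Big)^2.$$
The event $\varrho\ge a/(2z)$ has probability $O(tz)$ by Markov's inequality. By (B.2) it contributes $O(tz)$. On its complement $W_w(\varrho z,D')=1$, and the square is at most $C^K\sum_x(w((1-\varrho)x)-w(x))^2$. Integrating over $\varrho$ and using (B.4), we obtain
$$\sum_iH^2(Z_i)\lesssim nt\Big(1+\int\Omega\,(1+\phi_n)\Big),\qquad\Omega(x)=\int_{x/2}^x\frac{(w(x)-w(y))^2}{x-y}\,dy.$$

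On a cell of the grid $a+\delta\mathbb Z$ with left endpoint $y_0$, we have $\Omega(x)\lesssim\log(C/(x-y_0))$. So $\|\Omega\|_{p/(p-1)}\lesssim\log(2N)$, and Hölder's inequality gives $\int\Omega\phi_n\lesssim1$. Since $w$ is constant on bins,
$$\int\Omega\lesssim1+\iint_{[a,b]^2}\frac{(w(x)-w(y))^2}{|x-y|+\delta}\,dx\,dy\lesssim1+\log(2N)\|w-w_0\|_2^2\lesssim1.$$
The second inequality holds because $w_0$ is Hölder continuous or a fixed step function. The third follows from Lemma A.4 and $\|w-w_*\|_2\lesssim N^{\beta_0}r_n\le1/\log n$.

Thus $\sum_iH^2(Z_i)\lesssim1$. Each affinity $1-H^2(Z_i)/2$ is bounded below, by Jensen's inequality and $\mathbb EK\lesssim1$. Their product is therefore bounded below. The integral of the minimum of two densities is at least half their squared affinity, which proves (b). $\square$

**Lemma B.4.** *With probability tending to one, every bounded function $f$ of $\vartheta$ satisfies $\operatorname{Var}_{\Pi_U}f\lesssim N^{2\beta_0}\mathcal E_2(f)$ for the stopped sampler, and $\operatorname{Var}_{\Pi_U}f\lesssim n(\mathcal E_2(f)+\mathcal E_3(f))$ for the thinning sampler.*

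*Proof.* Consider the norm $(e_\alpha^2+e_\beta^2+\|e_w\|_2^2)^{1/2}$. By Lemmas A.2(b), A.3 and A.7(a), $\Pi_U$ is $cnN^{-2\beta_0}$-strongly log-concave for this norm. Let $\Lambda_U=\Lambda(\cdot\mid\vartheta\in U)$, and consider the chain $\vartheta\to Y\to\vartheta'$ of exact conditional draws under $\Lambda_U$. By Lemma B.3(a), it satisfies the hypothesis of Lemma B.1(d) with $d=c/\sqrt n$ and $c_0=1/2$. Its Dirichlet form is
$$\inf_\phi\mathbb E_{\Lambda_U}(f-\phi(Y))^2\le2\inf_\phi\mathbb E_\Lambda(f-\phi(Y))^2=2\mathcal E_2(f).$$
This proves the first claim.

We turn to the thinning sampler. Expectations are now under $\Pi_U$, and $y=(\alpha,w)$. The preceding argument, applied for each fixed $\beta$, gives
$$\mathbb E\operatorname{Var}(f\mid\beta)\lesssim N^{2\beta_0}\mathcal E_2(f)\le n\,\mathcal E_2(f).\tag{B.5}$$

For fixed $y$, consider the Metropolis chain for $\Pi_U(d\beta\mid y)$ with uniform proposals on $[\beta-1/n,\beta+1/n]$. By Lemma B.3(b), its Dirichlet form, averaged over $y$, is $O(\mathcal E_3(f))$. By Lemma A.1, it accepts proposals within $U$ with probability bounded below. Lemma B.1(d) therefore applies with $m\asymp n$ and $d=1/(2n)$, and gives
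$$\mathbb E\operatorname{Var}(f\mid y)\lesssim n\,\mathcal E_3(f).\tag{B.6}$$

It remains to combine the two bounds. Put $f_1=\mathbb E[f\mid\beta]$ and $f_2=\mathbb E[f_1\mid y]$. Since $U$ is a product set, the derivative of $f_2$ in a direction $e$ with $e_\beta=0$ equals $\operatorname{Cov}(f_1,nP_n\ell'_\vartheta[e]\mid y)$. By Lemma A.7(a), the second argument is $Cn\|e\|$-Lipschitz in $\beta$, and $\operatorname{Var}(\beta\mid y)\lesssim1/n$. The squared norm of this derivative is thus $O(n\operatorname{Var}(f_1\mid y))$.

The Poincaré inequality (2.4) for the norm $\|\cdot\|$ gives $\operatorname{Var}f_2\lesssim\mathbb E\operatorname{Var}(f_1\mid y)$. Consequently
$$\operatorname{Var}f_1\lesssim\mathbb E\operatorname{Var}(f_1\mid y)\le\mathbb E\big(f_1-\mathbb E[f\mid y]\big)^2\le2\,\mathbb E\operatorname{Var}(f\mid\beta)+2\,\mathbb E\operatorname{Var}(f\mid y).$$
Since $\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid\beta)+\operatorname{Var}f_1$, the second claim follows from (B.5) and (B.6). $\square$

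**Lemma B.5.** *The minimiser of (5.2) satisfies $\|\tilde\vartheta-\vartheta_*\|^2=O_P(N\sqrt{\log n}/n)$.*

*Proof.* Let $J=\{|u|\le N\sqrt{\log n}\}$ and $\phi_*(u)=P_*e^{-iuz}$. Differentiating the Lévy–Khintchine formula gives $P_*(ze^{-iuz})=\hat k_*\phi_*$, and (2.2) gives $|\phi_*|\asymp\langle u\rangle^{-\beta_0}$. The functions $\hat k_\vartheta$ are uniformly bounded, and both empirical transforms in (5.2) have variance $O(1/n)$.

Uniformly on $\Theta$, the square root of (5.2) therefore differs from $\|(\hat k_\vartheta-\hat k_*)\phi_*\|_{L^2(J)}$ by $O_P(\sqrt{|J|/n})$. The latter norm is $O(1/n)$ when $w=w_*$ and $(\alpha,\beta)$ is the grid point nearest to $(\alpha_0,\beta_0)$. It thus suffices to show that, for $g=\vartheta-\vartheta_*$,
$$\|g\|\lesssim\|\langle u\rangle^{-\beta_0}(\hat k_\vartheta-\hat k_*)\|_{L^2(J)}.\tag{B.7}$$

Integrate $k_\vartheta$ against a smooth nonnegative bump and against a translate of it, both supported in $(0,a)$. The ratio of the two integrals determines $\alpha$, and then either of them determines $\beta$, in a Lipschitz way. Hence $|g_\alpha|+|g_\beta|\lesssim\|k_\vartheta-k_*\|_-$. Next,
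$$k_\vartheta-k_*=f+\beta_0e^{-\alpha_0x}g_w,\qquad\|f\|_2\lesssim|g_\alpha|+|g_\beta|.$$
It follows that $\|g\|\lesssim\|k_\vartheta-k_*\|_-$. By the same decomposition and Lemma A.2(b), the frequencies outside $J$ contribute $o(\|g\|)$ to the last norm. This proves (B.7). $\square$
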